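# Sharp moment conditions in the strong law for perturbed empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. sample with density $p$ on $\mathbb R^k$ is smoothed at non-random bandwidths $h_n\to0$, using a bounded, compactly supported probability kernel that is bounded below near the origin. Suppose that $p$ is positive and varies slowly at scale $h_n$, as when $\log p$ is Lipschitz. We find the sharp moment condition that can replace boundedness in Yukich's bracketing strong law. It is $P(G\,N(G))<\infty$, where $G$ is the envelope and $N(t)$ is the length of the longest lacunary sequence of sample sizes $n\le t$ along which $nh_n^k$ is nonincreasing up to a factor 2. Every class $L(\log L)^a$, $0\le a\le1$, occurs. For densities that are bounded, and bounded below on some cube, we characterize the bandwidths giving the strong law for all Lebesgue integrable functions. For such densities and $k\ge4$, no absolutely continuous perturbation satisfies both Kolmogorov's strong law and the bias condition of the invariance principle for distribution functions.

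*AMS Subject Classifications:* Primary 60F15; Secondary 62G07, 42B25.

laws of large numbers * perturbed empirical measures * moment conditions * covering lemmas

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a law $P$ with density $p$ on $\mathbb R^k$, and let $P_n$ be the empirical measure of the first $n$. Given non-random probability measures $\mu_n\xrightarrow{w}\delta_0$, put $\tilde P_n:=\mu_n*P_n$. Thus
$$\tilde P_n(f)=n^{-1}\sum_{i\le n}T_nf(X_i),\qquad T_nf(x):=\int f(x+y)\,d\mu_n(y).$$

Let $\mathscr F$ be a class of real Borel functions. We write $\mathscr F\in\mathrm{SLLN}(P,\tilde P_n)$ if, almost surely, $\sup_{f\in\mathscr F}|\tilde P_n(f)-P(f)|$ is defined for large $n$ and tends to zero. Call $\mathscr F$ *bracketable* if, for each $\varepsilon>0$, it is covered by finitely many pointwise brackets $[g,g']$ with $P$-integrable endpoints and $P(g'-g)\le\varepsilon$. An *envelope* is a Borel function $G$ with $|f|\le G$ for all $f\in\mathscr F$.

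Without perturbation, every bracketable class obeys the strong law (Blum, 1955; DeHardt, 1971; Dudley, 1984). Yukich (1989, Theorem 3.1) proved the perturbed analogue for continuous brackets, assuming that the class is uniformly bounded. We ask how far this boundedness can be relaxed. The question already has content for a single function. We say that *Kolmogorov's law holds* if $\tilde P_n(f)\to P(f)$ a.s. for every $P$-integrable $f$.

Our main concern is with *kernel perturbations*
$$d\mu_n(y)=h_n^{-k}K(y/h_n)\,dy,\qquad 0<h_n\to0 .$$
Here $K$ is a bounded probability density that vanishes outside $[-1,1]^k$ and satisfies $K\ge\kappa$ on $[-\kappa,\kappa]^k$ for some $\kappa\in(0,1)$. Put
$$\lambda_n:=nh_n^k .$$

Theorem 3.1 gives the sharp moment condition under a local regularity assumption on $p$. When $\log p$ is Lipschitz it covers every bandwidth sequence, monotone or not. In that case Kolmogorov's law holds for $h_n=n^{-\alpha}$, $0<\alpha<1/k$. It fails for $\lambda_n=(\log(n+1))^{\beta}$, however large $\beta>0$ is, and there nothing weaker than $L\log L$ suffices. Yet for the latter bandwidths $\tilde P_n\to P$ a.s. in total variation (Devroye, 1983). Section 2 shows that arbitrary perturbations require a second moment. Section 4 constructs compactly supported counterexamples and relates them to Yukich's invariance principle.

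Gaenssler and Rost (2000) gave further sufficient conditions for uniform laws of large numbers for $\tilde P_n$. Most other later work concerns weak convergence (van der Vaart, 1994; Giné and Nickl, 2008; Beutner and Zähle, 2023).

The closest lower bounds come from ergodic theory and differentiation theory. Composing two a.e. convergent averaging procedures can cause divergence when the maximal function is not integrable (Blackwell and Dubins, 1963; Argiris and Rosenblatt, 2006). Li (2026) obtains sharp Orlicz endpoints for spatial-temporal ergodic averages. Stokolos (1988) showed that an order condition on side lengths decides between $L^1$ and $L\log L$ for bases of rectangles, and our use of chains and antichains is in his spirit.

In our setting, when $\log p$ is Lipschitz, the sufficiency of $L\log L$ follows readily from the Hardy–Littlewood maximal theorem. We know of no earlier determination of the moment needed for a prescribed bandwidth sequence. It is governed by the following function.

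**Definition 1.1.** Positive integers $n_1<\dots<n_r$ form a *chain* if
$$n_{i+1}\ge2n_i\quad(i<r),\qquad \lambda_{n_j}\le2\lambda_{n_i}\quad(i<j).$$
For $t\ge1$, $N(t)$ is the greatest length of a chain in $[1,t]$. For $t<1$ set $N(t):=1$.

The function $N$ is nondecreasing, and
$$N(bt)\le N(t)+1+\log_2b,\qquad b\ge1. \tag{1.1}$$

Throughout, $\|x\|$ is the maximum norm, $|B|$ is Lebesgue measure, and $I_j:=\{n:2^j\le n<2^{j+1}\}$ for $j\ge0$. The positive constants $c,C$ may change from line to line.

## 2. Preliminary results

In this section the $\mu_n$ need not come from a kernel. The first lemma reduces each positive result to a bound on the tail of the envelope.

**Lemma 2.1.** *Let $\mathscr F$ be bracketable, with $P$-integrable envelope $G$, and put $G_L:=G1_{\{G>L\}}$. If $\limsup_n\tilde P_n(G_L)\le c_L$ a.s. for constants $c_L$ tending to zero as $L\to\infty$, then $\mathscr F\in\mathrm{SLLN}(P,\tilde P_n)$.*

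**Proof.** For bounded $g$, Hoeffding's inequality and the Borel–Cantelli lemma give $(P_n-P)(T_ng)\to0$ a.s. Also $P(T_ng)\to P(g)$, because $\mu_n*p\to p$ in $L^1(dx)$. Splitting according to whether $G\le L$, we obtain $\tilde P_n(g)\to P(g)$ a.s. whenever $|g|\le G$.

The endpoints of the brackets may be truncated to lie between $-G$ and $G$. If $f\in[g,g']$ and $P(g'-g)\le\varepsilon$, then
$$|(\tilde P_n-P)(f)|\le\max\{|(\tilde P_n-P)(g)|,\,|(\tilde P_n-P)(g')|\}+\varepsilon .$$
Only finitely many endpoints occur for each $\varepsilon$. □

The second lemma produces divergence.

**Lemma 2.2.** *Let $f\ge0$. Each of the following conditions implies $\limsup_n\tilde P_n(f)=\infty$ a.s.*

(a) *For some $M_j\to\infty$, $\ \sum_j2^jP\{\max_{n\in I_j}n^{-1}T_nf\ge M_j\}=\infty$.*

(b) *For some $M_i\to\infty$ and positive integers with $n_{i+1}\ge2n_i$, $\ \sum_in_iP\{T_{n_i}f\ge M_in_i\}=\infty$.*

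**Proof.** Let $V_j$ be the set in (a). The events $\{X_i\in V_j\text{ for some }2^{j-1}<i\le2^j\}$, $j\ge1$, are independent. Their probabilities are at least $\frac12\min\{1,2^{j-1}P(V_j)\}$, so infinitely many occur a.s. On the $j$th event, $\tilde P_n(f)\ge M_j$ for some $n\in I_j$. Condition (b) implies (a), since the $n_i$ lie in distinct blocks $I_j$. □

When the perturbation is unrestricted, the critical moment is the second. This parallels the theorem of Hsu and Robbins (1947) and Erdős (1949), and part (i) below uses the usual argument for complete convergence.

**Proposition 2.3.** *Let $p$ be bounded.*

(i) *A bracketable class with envelope in $L^1(dx)\cap L^2(dx)$ belongs to $\mathrm{SLLN}(P,\tilde P_n)$ for every sequence $\mu_n\xrightarrow{w}\delta_0$.*

(ii) *Let $f\ge0$ have compact support, and let $p$ be bounded away from zero on a neighborhood of that support. If $\int f^2dx=\infty$, there are points $x_n\to0$ such that, for $\mu_n=\delta_{x_n}$, $\limsup_n\tilde P_n(f)=\infty$ a.s.*

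**Proof.** (i) We have $P(T_nv)\le\sup p\int v\,dx$ for all $v\ge0$. Write $G_L=u_n+v_n$, where $v_n:=G_L1_{\{G_L>n\}}$. Then $\mathbb E\sum_n\tilde P_n(v_n)\le C\int G^2dx$, so $\tilde P_n(v_n)\to0$ a.s. By Jensen's inequality,
$$\mathbb E\big((P_n-P)(T_nu_n)\big)^4\le Cn^{-3}\int_{G\le n}G^4dx+Cn^{-2}\Big(\int G^2dx\Big)^2 ,$$
and the right side is summable. Hence $\limsup_n\tilde P_n(G_L)\le\sup p\int G_L\,dx$ a.s., and Lemma 2.1 applies.

(ii) The series $\sum_j4^j|\{f>M2^{j+1}\}|$ diverges for every $M>0$. We can therefore choose $M_j\to\infty$ and sets $E_j\subset\{f>M_j2^{j+1}\}$ with $|E_j|\le4^{-j}$ and $\sum_j4^j|E_j|=\infty$.

Draw $x_n$, $n\in I_j$, independently and uniformly from the cube of volume $2^{-j}$ centered at $0$. The probability $q(y)$ that $y+x_n\in E_j$ satisfies $q\le2^{-j}$ and $\int q\,dy=|E_j|$. So $y$ belongs to $V_j:=\bigcup_{n\in I_j}(E_j-x_n)$ with probability at least $2^{j-1}q(y)$. Fix a choice of the $x_n$ for which $|V_j|\ge2^{j-1}|E_j|$. For large $j$ we have $p\ge c$ on $V_j$, and Lemma 2.2(a) applies. □

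## 3. Chains and the SLLN for kernel perturbations

We need $p$ to be roughly constant at scale $h_n$, outside a small set.

**(H)** *We have $0<p<\infty$ everywhere, and there is $A\ge1$ such that the open sets*
$$D_n:=\{x:\ p(y)>Ap(z)\text{ for some }y,z\text{ with }\|y-x\|,\|z-x\|<16h_n\}$$
*satisfy $P(D_n)\le An^{-3}$ for all $n$.*

If $\log p$ is Lipschitz, as for the Laplace, logistic and Student laws, then (H) holds for all bandwidths, with $D_n$ empty. For the standard normal law it holds when $h_n=O((\log n)^{-1/2})$, since then $D_n\subset\{\|x\|>3\sqrt{\log n}\}$ for a suitable $A$.

**Theorem 3.1.** *Consider a kernel perturbation and assume* (H). *Let $\varphi:[0,\infty)\to[1,\infty)$ be nondecreasing.*

(i) *If $N/\varphi$ is bounded, every bracketable class with an envelope $G$ satisfying $P(G\varphi(G))<\infty$ belongs to $\mathrm{SLLN}(P,\tilde P_n)$.*

(ii) *If $N/\varphi$ is unbounded, there is a nonnegative $f\in C^\infty(\mathbb R^k)$ such that*
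$$P(f\varphi(f))<\infty\qquad\text{and}\qquad\limsup_n\tilde P_n(f)=\infty\quad a.s.$$

The class $\{f\}$ in (ii) is covered by the single continuous bracket $[f,f]$. It thus satisfies every hypothesis of Yukich's Theorem 3.1 except boundedness. When $\log p$ is Lipschitz, $(\mu_n*p)/p\to1$ uniformly, so $\mathbb E\tilde P_n(f)\to P(f)$ and the divergence is not caused by bias.

### Applications

Taking $\varphi\equiv1$ gives the following.

**Corollary 3.2.** *For a kernel perturbation satisfying* (H), *Kolmogorov's law holds if and only if the lengths of chains are bounded.*

If $\lambda_n$ is nondecreasing, the second condition in Definition 1.1 reduces to $\lambda_{n_r}\le2\lambda_{n_1}$. If $\lambda_n$ is nonincreasing, that condition is automatic. Under (H) we therefore obtain these cases.

| $\lambda_n=nh_n^k$ | order of $N(t)$ | sharp class for the envelope |
|---|---|---|
| $n^\beta$, $0<\beta<1$ | $1$ | $L^1$ |
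| $\exp((\log n)^\gamma)$, $0<\gamma<1$ | $(\log t)^{1-\gamma}$ | $L(\log L)^{1-\gamma}$ |
| $(\log(n+1))^\beta$, $\beta>0$ | $\log t$ | $L\log L$ |
| nonincreasing | $\log t$ | $L\log L$ |

In particular, bandwidths may tend to zero arbitrarily fast and still cost a full logarithm, although bandwidth zero costs nothing.

### Proof of Theorem 3.1(i)

A *dyadic system* is a sequence of nested partitions of $\mathbb R^k$ into half-open cubes, those of level $l\in\mathbb Z$ having side $2^{-l}$. Fix one for the moment. Define integers $l(n)$ and $a_n$ by
$$8h_n\le2^{-l(n)}<16h_n,\qquad a_n:=\lfloor\log_2\lambda_n\rfloor ,$$
and let $Q_n(x)$ be the cube of level $l(n)$ containing $x$. Then
$$8^k2^{a_n}\le n|Q_n(x)|\le16^k2^{a_n+1}. \tag{3.1}$$

Write $m\prec n$ if $n\ge2m$ and $a_n\le a_m$. This is a strict partial order, and every finite $\prec$-increasing sequence is a chain. As in Mirsky (1971), let $S_r$ be the set of $n$ for which the longest $\prec$-increasing sequence ending at $n$ has $r$ terms. The $S_r$ partition the positive integers, and no two elements of the same $S_r$ are comparable. Hence
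$$n\in S_r\ \Rightarrow\ N(n)\ge r, \tag{3.2}$$
$$m,n\in S_r,\ a_n\le a_m\ \Rightarrow\ n<2m. \tag{3.3}$$

The key estimate says that each $S_r$ costs only a first moment.

**Lemma 3.3.** *Fix $r$ and an integrable $g\ge0$. With $\sup\emptyset:=0$, put*
$$w(x):=\sup\Big\{n\in S_r:\int_{Q_n(x)}g\,dy>n|Q_n(x)|\Big\}.$$
*Then $\int w\,dx\le(2+2^{k+3})\int g\,dx$.*

**Proof.** By monotone convergence we may restrict $n$ to a finite subset of $S_r$. There are then finitely many pairs $(n,Q)$ with $Q$ of level $l(n)$ and $\int_Qg\,dx>n|Q|$, and $w$ is the maximum of the functions $n1_Q$.

Go through the pairs in order of nonincreasing $a_n$, keeping a pair if its cube is disjoint from all cubes kept before. Each pair $(n,Q)$ can be assigned to a kept pair $(m,Q')$ with $Q\cap Q'\ne\emptyset$ and $a_n\le a_m$. Fix $(m,Q')$ and consider the pairs assigned to it.

Those with $Q\subset Q'$ satisfy $n1_Q\le2m1_{Q'}$, by (3.3).

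The others have $Q\supset Q'$, so their cubes are nested. Group them by the value $a=a_n$. Within a group, (3.3) shows that the values of $n$ differ by a factor less than 2. If $(n^*,Q^*)$ has the largest cube in the group, then $n1_Q\le2n^*1_{Q^*}$ throughout the group. By (3.1) this majorant has integral at most $16^k2^{a+2}$. The sum over $a\le a_m$ is at most $16^k2^{a_m+3}\le2^{k+3}m|Q'|$.

Thus $\int w\,dx\le(2+2^{k+3})\sum m|Q'|$, the sum running over the kept pairs. Their cubes are disjoint, and $m|Q'|<\int_{Q'}g\,dx$. □

Many different bandwidths may occur in one block $I_j$. The next lemma handles them simultaneously. Its proof uses the classical energy inequality for supermartingales (see Garsia, 1973).

**Lemma 3.4.** *Let $Y_1,\dots,Y_d$ be a nonnegative martingale on $(\mathbb R^k,P)$, and let $M:=\max_lY_l$. For $b,\varepsilon>0$,*
$$\Pr\Big\{\max_lP_n(Y_l)>P(Y_1)+\varepsilon\Big\}\le nP\{M>b\}+\frac{9\,P((M\wedge b)^2)}{n\varepsilon^2}.$$

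**Proof.** Let $(\mathscr B_l)$ be the filtration. The sequence $Z_l:=Y_l1_{\{Y_1,\dots,Y_l\le b\}}$ is a supermartingale with $0\le Z_l\le M\wedge b$. Write its Doob decomposition as $Z_l=V_l-\Gamma_l$, where $V$ is a martingale and $\Gamma$ is predictable and nondecreasing, with $\Gamma_1=0$. Since $\mathbb E_P(\Gamma_d-\Gamma_l\mid\mathscr B_l)\le Z_l$,
$$P(\Gamma_d^2)\le2\sum_{l<d}P\big((\Gamma_{l+1}-\Gamma_l)(\Gamma_d-\Gamma_l)\big)\le2\sum_{l<d}P\big((\Gamma_{l+1}-\Gamma_l)Z_l\big)\le2P\big(\Gamma_d(M\wedge b)\big).$$
The Cauchy–Schwarz inequality gives $P(\Gamma_d^2)\le4P((M\wedge b)^2)$, and so $P(V_d^2)\le9P((M\wedge b)^2)$.

Outside an event of probability at most $nP\{M>b\}$, we have $P_n(Y_l)=P_n(Z_l)\le P_n(V_l)$ for all $l$. Under the product filtration, $l\mapsto P_n(V_l)$ is a martingale with mean at most $P(Y_1)$ and final variance at most $P(V_d^2)/n$. Doob's maximal inequality finishes the proof. □

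Now let $f\ge0$ satisfy $P(fN(f))<\infty$. We shall prove that
$$\limsup_n\tilde P_n(f)\le C\,P(f)\quad\text{a.s.}, \tag{3.4}$$
with $C$ depending only on $k$, $K$ and $A$. Part (i) then follows from Lemma 2.1 on taking $f=G_L$.

*Step 1: a martingale.* Call a cube *flat* if $\sup p\le A\inf p$ on it. Let $l_0:=\min_nl(n)$. Let $\Pi$ be the family of maximal cubes among the flat cubes of level at least $l_0$, and let $\Omega$ be their union. For $l\ge l_0$, partition $\mathbb R^k$ into $\Omega^c$, the flat cubes of level $l$, and the members of $\Pi$ of level greater than $l$.

These partitions are nested. Let $Y_l$ be the conditional $P$-expectation of $f1_\Omega$ given the $l$th partition. Then $(Y_l)$ is a nonnegative martingale that vanishes off $\Omega$ and has mean at most $P(f)$. Put
$$M_j:=\max_{n\in I_j}Y_{l(n)}.$$

*Step 2: the tails of $M_j$.* Fix $s\in(0,1]$ and set $u:=4Af/s$. For $W\in\Pi$, let $w_{r,W}$ be the function of Lemma 3.3 for $S_r$ and $g=u1_W1_{\{N(u)\ge r\}}$.

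Suppose that $x\in W$, $n\in I_j\cap S_r$ and $Y_{l(n)}(x)>s2^j$. If $W$ has level greater than $l(n)$, then $Y_{l_0}(x)=Y_{l(n)}(x)>s2^j$. Otherwise $Q_n(x)\subset W$. By flatness, the Lebesgue average of $u$ over $Q_n(x)$ then exceeds $2^{j+2}>2n$, so that of $u1_{\{u>n\}}$ exceeds $n$. By (3.2), $u>n$ implies $N(u)\ge r$. Hence $w_{r,W}(x)\ge n\ge2^j$.

Summing geometric series, we get
$$\sum_j2^j1_{\{M_j>s2^j\}}\le2s^{-1}Y_{l_0}+2\sum_rw_{r,W}\qquad\text{on }W .$$
Lemma 3.3 and flatness give $\int_Ww_{r,W}\,dP\le C\int_Wu1_{\{N(u)\ge r\}}\,dP$. Sum over $r$ and $W$ and use (1.1):
$$\sum_j2^jP\{M_j>s2^j\}\le\frac{2P(f)}s+C\,P(uN(u))\le\frac{C(1+\log(1/s))}{s}\,P(fN(f)).$$
Consequently $\sum_j2^jP\{M_j>2^j\}<\infty$, and
$$\sum_j2^{-j}P\big((M_j\wedge2^j)^2\big)=\int_0^12s\sum_j2^jP\{M_j>s2^j\}\,ds<\infty .$$

Apply Lemma 3.4 to the levels $\{l(n):n\in I_j\}$ in increasing order, with sample size $2^{j+1}$ and $b=2^j$. The resulting bounds are summable in $j$ for every $\varepsilon>0$. Since $P_n\le2P_{2^{j+1}}$ for $n\in I_j$, it follows that
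$$\limsup_nP_n(Y_{l(n)})\le2P(f)\quad\text{a.s.} \tag{3.5}$$

*Step 3: return to the kernel.* We use the familiar one-third trick. For $\tau\in\{0,\frac13\}^k$, the cubes
$$2^{-l}\big([0,1)^k+z+(-1)^l\tau\big),\qquad z\in\mathbb Z^k,$$
form a dyadic system. Let $Y^\tau$ be its martingale from Step 1. An interval of length at most $2^{-l}/4$ cannot contain level-$l$ endpoints of both one-dimensional systems. So $x+[-h_n,h_n]^k$ lies in a cube of level $l(n)$ of one of the systems. If $x\notin D_n$ that cube is flat, and therefore
$$T_nf(x)\le16^kA\,(\sup K)\sum_\tau Y^\tau_{l(n)}(x).$$
Since $\sum_nnP(D_n)<\infty$, almost surely none of $X_1,\dots,X_n$ lies in $D_n$ once $n$ is large. Applying (3.5) to each $\tau$ proves (3.4). □

### Proof of Theorem 3.1(ii)

Along a chain, the same small mass can be made to produce a large value at every sample size in the chain. We arrange this by distributing it over a Cantor-like set.

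**Lemma 3.5.** *There are $c,C>0$, depending only on $k,\kappa,A$, with the following property. For every $R>0$ there is $n_0$ such that, for each chain $n_1<\dots<n_r$ with $n_1\ge\max(n_0,r)$, some $g\in C_c^\infty$ supported in $\{\|x\|>R\}$ satisfies*
$$0\le g\le2n_r,\qquad P(g)\le\frac Cr,\qquad P\{T_{n_i}g\ge cn_i\}\ge\frac{c}{rn_i}\quad(i\le r).$$

**Proof.** We use the standard dyadic system. Let $d_i$ be the power of two with $\kappa h_{n_i}/2<d_i\le\kappa h_{n_i}$. The chain conditions give $h_{n_{i+1}}\le h_{n_i}$, so $d_{i+1}\le d_i$. Put $\theta:=1/(rn_1)\ge n_1^{-2}$.

We first find a finite union $B_1\subset\{\|x\|>R\}$ of flat cubes of side $d_1$ such that
$$\theta\le P(B_1)\le2A\theta. \tag{3.6}$$
Let $\mathscr Q$ consist of the cubes of side $d_1$ contained in $\{\|x\|>R\}$. If $n_0$ is large, their union has probability greater than $3\theta$, and $P(D_{n_1})<\theta$.

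Suppose some member of $\mathscr Q$ has probability greater than $\theta$. Follow a row of adjacent members of $\mathscr Q$ from it to infinity, and let $Q$ be the last one with probability greater than $\theta$. This cube contains a point outside $D_{n_1}$. So $p$ varies by a factor at most $A$ on the union of $Q$ and the next cube. Hence $Q$ is flat and $P(Q)\le A\theta$, and we take $B_1=Q$.

Otherwise, the flat members of $\mathscr Q$ each have probability at most $\theta$, and together they have probability greater than $2\theta$. Finitely many of them then have total probability in $[\theta,2\theta]$. This proves (3.6).

Next let $\nu_i$ be the largest power of two not exceeding $n_i$, and put
$$m_i:=\min_{j\le i}\nu_jd_j^k .$$
The $m_i$ are nonincreasing powers of two, and the chain condition yields
$$\tfrac14(\kappa/2)^k\lambda_{n_i}\le m_i\le n_id_i^k. \tag{3.7}$$
The integer $q_i:=m_i/m_{i+1}$ is at most $(d_i/d_{i+1})^k$. This is clear if $q_i=1$. Otherwise $m_{i+1}=\nu_{i+1}d_{i+1}^k$, while $m_i\le\nu_id_i^k$.

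We may therefore form $B_{i+1}$ by retaining, in each cube of $B_i$, exactly $q_i$ of its dyadic subcubes of side $d_{i+1}$. In the interior of each cube of $B_r$ place a smooth nonnegative bump with integral $m_r$ and height at most $2m_r/d_r^k\le2n_r$. Let $g$ be the sum of these bumps.

The integral of $g$ over each cube of $B_i$ is $m_i$. Since $d_i\le\kappa h_{n_i}$, (3.7) gives
$$T_{n_i}g\ge\kappa h_{n_i}^{-k}m_i\ge cn_i\qquad\text{on }B_i .$$
For each cube $Q$ of $B_1$,
$$\int_Qg\,dx=m_1\le n_1|Q|,\qquad|B_i\cap Q|=\frac{m_1}{m_i}d_i^k\ge\frac{m_1}{n_i}\ge\frac{n_1|Q|}{2n_i}.$$
By flatness and (3.6), $P(g)\le2A^2/r$ and $P(B_i)\ge1/(2Arn_i)$. □

Since $N/\varphi$ is unbounded and $\varphi\ge1$, we have $N(t)\to\infty$. We construct $g_1,g_2,\dots$ successively. At stage $s$, choose a large $t$ with
$$s\varphi(t)\le2^{-s}N(t).$$
From a chain of length $N(t)$ in $[1,t]$, delete the first $\lceil N(t)/2\rceil$ terms and all terms exceeding $t/(2s)$. There are at most $1+\log_2(2s)$ of the latter. For large $t$, what remains is a chain of length $r\ge N(t)/3$ with $n_1\ge2^{N(t)/2}\ge r$.

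Take $t$ so large that $n_1$ is at least twice every sample size used earlier, and that Lemma 3.5 applies with some $R\ge s$ for which $\{\|x\|\le R\}$ contains all earlier supports. Let $g_s$ be the resulting function. Then $sg_s\le t$, so
$$P\big(sg_s\,\varphi(sg_s)\big)\le Cs\varphi(t)/r\le3C2^{-s}.$$

The supports are disjoint and locally finite. Hence $f:=\sum_ssg_s$ is smooth and $P(f\varphi(f))<\infty$. The sample sizes used at stage $s$ contribute at least $c$ to the series in Lemma 2.2(b), with $M_i=cs$. That lemma completes the proof. □

## 4. Compactly supported functions and the invariance principle

The function just constructed exploits regions where $p$ is small. For small enough perturbations, the strong law fails even where $p$ is bounded below. In this section (H) is replaced by the following assumption.

**(B)** *The density $p$ is bounded on $\mathbb R^k$ and bounded away from zero on an open cube $U$.*

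The first result does not require a kernel.

**Theorem 4.1.** *Assume* (B). *Let the $\mu_n$ be absolutely continuous, with $\mu_n\{\|y\|\le\rho_n\}\ge\frac12$ and $\liminf_nn\rho_n^k=0$. Then some integrable $f\ge0$ vanishing outside $U$ satisfies $\limsup_n\tilde P_n(f)=\infty$ a.s.*

For kernel perturbations there is an exact test. Put
$$J_l:=\{n:2^{-l-1}<h_n\le2^{-l}\},\qquad\Lambda_l:=\min_{n\in J_l}\lambda_n .$$
Each $J_l$ is finite, and we consider only those $l$ for which it is nonempty.

**Theorem 4.2.** *Consider a kernel perturbation and assume* (B). *If*
$$\sum_l e^{-b\Lambda_l}<\infty\quad\text{for some }b>0, \tag{4.1}$$
*then every bracketable class with a Lebesgue integrable envelope belongs to $\mathrm{SLLN}(P,\tilde P_n)$. If* (4.1) *fails, some integrable $f\ge0$ vanishing outside $U$ satisfies $\limsup_n\tilde P_n(f)=\infty$ a.s.*

For example, if $\lambda_n=(\log\log n)^\beta$ for large $n$, with $\beta>0$, then $\Lambda_l$ has order $(\log l)^\beta$, and (4.1) holds exactly when $\beta\ge1$. This is the scale found by Deheuvels (1974) for strong pointwise consistency of kernel density estimators. The second half of our proof makes the connection by approximating a point mass.

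Let $F$ be the distribution function of $P$. For the class of lower orthants, the bias condition in Yukich's invariance principle (1989, Proposition 4.1 and Theorem 4.2) reads
$$\varepsilon_n:=\sup_x|(\mu_n*F)(x)-F(x)|=o(n^{-1/2}). \tag{4.2}$$
This forces the perturbation to be small, whereas Theorem 4.1 shows that it must not be too small. The two requirements conflict from dimension four on.

**Corollary 4.3.** *Assume* (B) *and $k\ge4$. If the $\mu_n$ are absolutely continuous and satisfy* (4.2), *then Kolmogorov's law fails for a compactly supported function. For $k\le3$ and $P$ standard normal, there is a kernel perturbation for which both* (4.2) *and Kolmogorov's law hold.*

**Proof.** Let $\chi$ be a smooth even probability density supported in a compact cube on which the Fourier transform $\hat p$ has no zero. Its characteristic function $\psi$ is a real, even Schwartz function, and $1-\psi(y)\ge c\min(\|y\|^2,1)$.

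Wiener's lemma states that if the Fourier transform of an $L^1$ function has no zero on a compact set, its reciprocal agrees on that set with the transform of an $L^1$ function (see Rudin, 1962). Thus $v*p*\psi=\psi$ for some $v\in L^1(dx)$, and
$$\mu_n*\psi-\psi=v*\psi*(\mu_n*P-P)=v*(\partial_1\cdots\partial_k\psi)*(\mu_n*F-F).$$
Evaluation at $0$ gives $\int\min(\|y\|^2,1)\,d\mu_n\le C\varepsilon_n$. By Markov's inequality, $\rho_n:=(2C\varepsilon_n)^{1/2}$ satisfies $\mu_n\{\|y\|\le\rho_n\}\ge\frac12$ for large $n$. Since $\rho_n=o(n^{-1/4})$, Theorem 4.1 applies when $k\ge4$.

For $k\le3$, take $K$ even and $h_n=n^{-3/10}$. Taylor's formula gives $\varepsilon_n=O(n^{-3/5})$. Condition (H) holds and $\lambda_n=n^{1-3k/10}$, so Corollary 3.2 gives Kolmogorov's law. □

### Proof of Theorem 4.1

Fix $r\ge1$. We show by induction on $i\le r$ that there are sample sizes $n_1<\dots<n_i$, each at least twice the preceding one and with $n_1$ as large as we please, and a function $g\ge0$ vanishing outside $U$, such that
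$$\frac1{2r}<\int g\,dx<\frac1r,\qquad|\{x\in U:T_mg(x)>m\}|>\frac{2^{-k}}{6rm}\quad(m=n_1,\dots,n_i). \tag{4.3}$$
For $i=0$, take a multiple of $1_U$.

Given $g$, divide $U$ into congruent cubes $W$ of side $\eta$. Take $n$ large with $n\rho_n^k$ small; note that $\rho_n>0$ by absolute continuity. In each $W$ choose
$$\Big\lfloor\frac{\int_Wg\,dx}{3n(4\rho_n)^k}\Big\rfloor$$
disjoint cubes of side $4\rho_n$. They fit when $n$ is large, because $\rho_n$ is small and their total volume is at most $1/(3n)$. Let $g'$ equal $3n$ on these cubes and zero elsewhere. Then
$$0\le\int_W(g-g')\,dx\le3\cdot4^kn\rho_n^k .$$

For an earlier sample size $m$, let $\omega_m$ be the $L^1$ modulus of continuity of the density of $\mu_m$. Moving the mass in each $W$ to its center shows that
$$\int|T_mg-T_mg'|\,dx\le2\omega_m(\eta)+\sum_W\int_W(g-g')\,dx .$$
The right side can be made arbitrarily small by choosing first $\eta$ and then $n$. The map $v\mapsto|\{x\in U:v(x)>m\}|$ is lower semicontinuous on $L^1(dx)$. So we may arrange that $g'$ retains all the strict inequalities in (4.3).

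On the concentric cubes of side $2\rho_n$ we have $T_ng'\ge3n/2$. Their total volume is $2^{-k}\int g'dx/(3n)>2^{-k}/(6rn)$. This completes the induction, with $n_{i+1}=n$.

Let $g_s$ be the function obtained for $i=r=4^s$, using sample sizes at least twice those of earlier stages. Then $f:=\sum_s2^sg_s$ is integrable. Redefining it as zero where it is infinite does not change $T_nf$. By (B) and (4.3), each stage contributes at least a fixed positive amount to the series in Lemma 2.2(b), with $M_i=2^s$. □

### Proof of Theorem 4.2

Assume (4.1), and let $f\ge0$ have $0<m:=\int f\,dx<\infty$. For $n\in J_l$,
$$T_nf\le g_l:=2^{(l+1)k}(\sup K)\int_{\|y\|\le2^{-l}}f(\cdot+y)\,dy .$$
There is $C_1$, depending only on $k$, $K$ and $\sup p$, such that $g_l\le C_1m2^{lk}$ and $P(g_l)\le C_1m$. Put $\theta:=2^{-lk}/(C_1m)$. Since $e^z\le1+2z$ on $[0,1]$, the sequence
$$\exp\Big(\theta\sum_{i\le n}g_l(X_i)-2n\theta C_1m\Big),\qquad n\ge0,$$
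is a nonnegative supermartingale starting at 1.

If $P_n(g_l)>(2+b)C_1m$ for some $n\in J_l$, this supermartingale exceeds $\exp(bn2^{-lk})\ge e^{b\Lambda_l}$. That has probability at most $e^{-b\Lambda_l}$. Hence $\limsup_n\tilde P_n(f)\le(2+b)C_1\int f\,dx$ a.s., a bound that is trivial when $m=0$. Lemma 2.1 gives the first assertion.

Now suppose that (4.1) fails. If $\inf_l\Lambda_l=0$, apply Theorem 4.1 with $\rho_n=h_n$. Otherwise $\Lambda:=\inf_l\Lambda_l>0$. Translate so that $U$ is centered at $0$, and choose $n_l\in J_l$ with $\lambda_{n_l}=\Lambda_l$. Consider the disjoint shells and their counts
$$\Delta_l:=\{\kappa2^{-l-3}<\|x\|\le\kappa2^{-l-2}\},\qquad Z_l:=\#\{i\le n_l:X_i\in\Delta_l\}.$$
We claim that
$$\limsup_lZ_l/\Lambda_l=\infty\quad\text{a.s.} \tag{4.4}$$

Let $\pi$ be a Poisson process of rate $\frac12$, independent of the sample, and put $Z_l':=\#\{i\le\pi(n_l):X_i\in\Delta_l\}$. Almost surely $Z_l'\le Z_l$ for large $l$. Because the shells are disjoint, the $Z'_l$ are independent Poisson variables. By (B), their means lie between $c\Lambda_l$ and $C\Lambda_l$ for large $l$.

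Given $M>0$, let $d:=\lceil M\Lambda_l\rceil\le(M+1/\Lambda)\Lambda_l$. Then
$$\Pr\{Z_l'=d\}\ge e^{-C\Lambda_l}(c\Lambda_l/d)^d\ge e^{-b\Lambda_l}$$
for some $b>0$ independent of $l$. These probabilities have an infinite sum, so the Borel–Cantelli lemma proves (4.4).

For each $s\ge1$, choose $l_s\ge s$ such that
$$\Pr\Big\{\max_{s\le l\le l_s}Z_l/\Lambda_l\ge4^s\Big\}\ge1-2^{-s}.$$
Let $v_s$ be a probability density supported in $U\cap\{\|z\|\le\kappa2^{-l_s-2}\}$. If $l\le l_s$, $x\in\Delta_l$ and $z$ is in this support, then $\|z-x\|\le\kappa h_{n_l}$. Therefore $\tilde P_{n_l}(v_s)\ge\kappa Z_l/\Lambda_l$.

Let $f$ be a finite-valued version of the integrable function $\sum_s2^{-s}v_s$. Almost surely, for every large $s$ there is $l\ge s$ with $\tilde P_{n_l}(f)\ge\kappa2^s$. □
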